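# Mean-Covariance Bounds via Semidefinite Programming: The Cost of Accuracy in Probability and Finance

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the optimal upper bound on $E[\phi(X)]$ for a nonnegative random vector $X\in R^m$ with given mean and covariance, and ask how large a semidefinite program must be to compute it with accuracy $\varepsilon$. The program is arbitrary, except that the moments enter only through its objective and that it must be accurate for all feasible moments.

For $m\ge5$ and small $\varepsilon$, we prove that the size is at least $(\log 1/\varepsilon)^{m/150}$ whenever $\phi$ is a call or put on a basket with positive weights and strike, or the indicator of a nonempty bounded subset of the orthant. The bound holds even if a relative error $\varepsilon$ in the moments is tolerated. With that tolerance and $m$ fixed, size $O((\log 1/\varepsilon)^m)$ suffices for baskets and polytopes.

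We also show that the smallest semidefinite $\varepsilon$-approximation of the copositive cone of order $m+1\ge6$ has size $(\log 1/\varepsilon)^{\Theta(m)}$, uniformly for $\log(1/\varepsilon)\ge Cm^2$. No complexity assumption is used. The case $m=4$ remains open.

## 1 Introduction.

We determine, up to a constant factor in the exponent, the size of the semidefinite programs needed for optimal mean-covariance bounds on five or more nonnegative random variables.

Popescu and Bertsimas [23] give exact semidefinite formulations of moment problems in two settings: a single random variable, and an unrestricted random vector with quadratic data. Asset prices are nonnegative, and for nonnegative vectors they prove that the problem is NP-hard, even with two moments. That result concerns a growing number of assets. It leaves open what semidefinite programming can do for an option on five stocks, or on thirty.

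**(P)** *For a fixed number of nonnegative random variables, how large a semidefinite program is needed to obtain the optimal Chebyshev bound with accuracy $\varepsilon$?*

**(F)** *How large a program is needed for the optimal bound on the price of a basket option?*

**(PF)** *Can the cost of dimension be separated from the cost of accuracy, with programs of size $c(m)(\log1/\varepsilon)^{C}$ for an absolute constant $C$?*

There are reasons to expect a positive answer to **(PF)**. The associated separation problem can be solved by inspecting principal submatrices [7], in time $2^m$ times a fixed polynomial in the input length. Auxiliary variables can also achieve remarkable savings. Ben-Tal and Nemirovski [3] use them to approximate the second-order cone by a linear program of size $O(m\log1/\varepsilon)$. We show that the answer is nevertheless negative.

**General Problem.** For a symmetric matrix $F$ of order $m+1$, write $F(x)=x'Fx$, where $x=(x_0,\dots,x_m)$. The first two moments of $X$ form the *moment matrix* $Q=E[(1,X)(1,X)']$. The bound problem and its dual are

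$$
(P)\quad Z(Q)=\sup\{E[\phi(X)] : X\in R^m_+ \text{ has moment matrix } Q\},
$$

$$
(D)\quad \inf\{\langle F,Q\rangle : F(1,x)\ge\phi(x)\ \ \forall x\in R^m_+\}.
$$

The duality theory is due to Isii [14]. For $\phi=0$, the feasible region of $(D)$ is the cone of *copositive* matrices, those with $F(x)\ge0$ for all $x\ge0$. Its dual is the cone of *completely positive* matrices.

**Probability.** Taking $\phi=\chi_S$ gives the optimal Chebyshev inequality for the event $X\in S$. Without the sign restriction and for convex $S$, the solution is due to Marshall and Olkin [18]. Zuluaga and Peña [26] study conic approximations when the support is restricted. For the copositive cone itself, convergent hierarchies go back to Parrilo [21] and de Klerk and Pasechnik [8].

**Finance.** A basket call pays $\max(0,w'x-\kappa)$, and a basket put pays $\max(0,\kappa-w'x)$. Throughout, all weights $w_i$ and the strike $\kappa$ are positive. Lo [17] gives the optimal bound for one asset. Bounds for several assets are developed in [4, 13, 23].

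**Semidefinite representations.** By Diananda's theorem [10], the copositive cone has an exact semidefinite representation in orders up to four, that is, for $m\le3$. Scheiderer [24] found the first convex semialgebraic sets with no such representation. The result closest to ours is due to Bodirsky, Kummer and Thom [5], who proved that the copositive cones of order at least five have none. Their proof uses real closed fields and gives no rate of approximation. We know of no earlier quantitative lower bound for a copositive cone of fixed order.

In growing dimension, Lee, Raghavendra and Steurer [16] proved superpolynomial lower bounds for the cut polytope. Exponential bounds are now known for matchings [20] and for constraint satisfaction problems [15]. Those bounds concern polytopes, so they stay finite as $\varepsilon\to0$ in fixed dimension.

**Contributions.** Put $L=\log(1/\varepsilon)$.

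1. In Section 2 we define formulations, their size and their accuracy. A formulation is a single feasible region that serves all moment matrices, however they are scaled. We show that it induces a positive semidefinite factorization.

2. In Section 3 we give an elementary formulation of size $O(L^m)$, for fixed $m$, for basket options and for probabilities of polytopes. It shows that our lower bound has the right order.

3. In Section 4 we prove the main result. For $m\ge5$ and small $\varepsilon$, every formulation for a basket option, or for the probability of a nonempty bounded set, has size at least $L^{m/150}$. The same bound holds for approximations of the copositive cone as soon as $L\ge Cm^2$. In particular, $O(m^2)$ digits of accuracy for this cone already require size $m^{\Omega(m)}$.

The idea of the proof is as follows. A small program writes copositive forms as sums of squares of functions from a small space. If a form behaves like $(\tau+\ell)^2$ along a line, then differentiating these functions in $\tau$ divides them by $\ell$. We construct forms for which $\ell=\xi+\eta$ in one range of scales and $\ell=\xi-\eta$ in another. A small space has linear dependencies that connect the two ranges. Comparing the two quotients then reveals which of $\xi$ and $\eta$ is larger. This comparison is a large triangular matrix, which a small space cannot represent.

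## 2 Formulations. Duality and Factorization

We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $|\cdot|_1$ for the $\ell_1$ norm.

### 2.1 Size and Accuracy.

**Definition 1** *A set has size at most $R$ if it is an affine image of the intersection of an affine subspace with the cone of positive semidefinite $R\times R$ matrices.*

Thus the orders of all matrix inequalities are added, a scalar inequality counts as one, and equations are free. The coefficients may be arbitrary real numbers. Unrestricted auxiliary variables are allowed as well, since they can be eliminated when the set contains no line, as will always be the case.

**Definition 2** *A set $\mathcal Y$ of feasible solutions of $(D)$ is an $\varepsilon$-formulation for $\phi$ if, for every moment matrix $Q$ and every feasible solution $F$ of $(D)$,*

$$
\inf_{Y\in\mathcal Y}\langle Y,Q\rangle\le\langle F,Q\rangle+\varepsilon(1+\|F\|)\operatorname{tr}Q. \tag{1}
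$$

*A set $\mathcal Y$ of copositive matrices is an $\varepsilon$-approximation of the copositive cone if it contains $F+\varepsilon\|F\|I$ for every copositive $F$.*

The left side of (1) is always an upper bound on $Z(Q)$. If it is at most $Z(Q)+\varepsilon$ for all $Q$, then (1) holds by weak duality. Condition (1) is more tolerant than this. The term $\varepsilon\|F\|\operatorname{tr}Q$ is the largest change in $\langle F,Q\rangle$ caused by a relative error $\varepsilon$ in $Q$, measured in nuclear norm.

### 2.2 Minorants and Factorizations.

We treat the two parts of Definition 2 together. For $\rho\ge2$, let $X_\rho=\{x: x_0=1,\ 0\le x_j\le\rho\}$.

**Definition 3** *A set $\mathcal Y$ of copositive matrices has the $(\varepsilon,\rho)$-minorant property if, for every copositive $F$ with $F\ge1/2$ on $X_\rho$, there is $Y\in\mathcal Y$ such that*

$$
Y(x)\le F(x)+\varepsilon(1+\|F\|)|x|^2\quad\forall x\ge0,\qquad\qquad \max_{X_\rho}Y\ge1/\rho .
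$$

An $\varepsilon$-approximation of the copositive cone has this property with $\rho=2$.

**Proposition 1** *Let $\phi\ge0$ be bounded, not identically zero, and of bounded support. There are constants $c\ge1$ and $\rho\ge2$, depending only on $\phi$, such that $\mathcal Y/c$ has the $(2\varepsilon,\rho)$-minorant property for every convex $\varepsilon$-formulation $\mathcal Y$.*

**Proof:** Let $c=\max(1,2\sup\phi)$. Choose $\rho$ so that $\phi$ vanishes outside $[0,\rho]^m$ and is at least $c/\rho$ at some point. Every $Y\in\mathcal Y$ is then copositive, and $\max_{X_\rho}Y/c\ge1/\rho$.

Let $F$ be as in Definition 3, so that $cF$ is feasible for $(D)$. Put $\delta=\varepsilon(1+c\|F\|)$. It suffices to find $Y\in\mathcal Y$ with $cF+2\delta I-Y$ copositive. If there is none, separation gives a nonzero completely positive $Q$ with

$$
\inf_{Y\in\mathcal Y}\langle Y,Q\rangle\ge\langle cF,Q\rangle+2\delta\operatorname{tr}Q .
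$$

Add to $Q$ a small multiple of an interior point of the completely positive cone. The left side does not decrease, so the inequality persists with $3\delta/2$ in place of $2\delta$. The convex cone generated by moment matrices is dense in the completely positive cone, and therefore contains its interior. Thus a multiple of the new $Q$ is a moment matrix, which contradicts (1). □

The next statement is the standard factorization of a lift [11], with a specific choice of factor.

**Proposition 2** *Let $\mathcal Y$ be a nonempty set of copositive matrices of size at most $R_0$. There are $R\le R_0+1$ and positive semidefinite $R\times R$ matrices $A_Y$ and $B(x)$ with*

$$
Y(x)=\langle A_Y,B(x)\rangle\qquad\forall\, Y\in\mathcal Y,\ x\ge0 .
$$

*The matrix $B(x)$ is the positive semidefinite solution of least Frobenius norm of at most $R^2$ fixed linear equations, whose right sides are quadratic forms in $x$. The map $B$ is semialgebraic and is bounded on bounded sets.*

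**Proof:** Append a diagonal entry fixed at one, so that the map $\pi$ onto $\mathcal Y$ can be taken linear. Pass to the smallest face of the semidefinite cone containing the feasible matrices, so that some feasible $A^*$ is positive definite. Let $V$ be the linear span of the feasible matrices.

A positive definite element of $V$ has a positive appended entry, so it is a positive multiple of a feasible matrix. Hence, for $x\ge0$, the functional $A\mapsto\pi(A)(x)$ is nonnegative on the positive semidefinite elements of $V$. By conic duality, it equals $\langle A,B\rangle$ on $V$ for some $B\succeq0$. Let $B(x)$ be the solution of least norm, and let $A_Y$ be any feasible preimage of $Y$. Boundedness follows from $\langle A^*,B(x)\rangle=\pi(A^*)(x)$. □

We also use two known results.

**Result 1 (Quadratic matrix polynomials [6])** *If $M_0,M_1,M_2$ are real symmetric and $M_0+\tau M_1+\tau^2M_2\succeq0$ for all real $\tau$, then this polynomial equals $(G_0+\tau G_1)(G_0+\tau G_1)'$ for some real rectangular matrices $G_0,G_1$.*

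**Result 2 (Quantifier elimination [2, Chapter 14])** *Consider a prenex formula with a bounded number of free variables and a bounded number of quantifier blocks, of lengths $k_1,\dots,k_\nu$. Suppose it involves at most $d$ real polynomials of degree at most $d$, where $d\ge2$. Then it is equivalent to a quantifier-free formula in which the number and degrees of the polynomials are $d^{O(k_1\cdots k_\nu)}$.*

## 3 Approximate Bounds as Semidefinite Programs

Covering a domain by ellipsoids is a familiar device in copositive programming; see for example [9]. We let the ellipsoids shrink geometrically toward the boundary of the orthant.

**Theorem 1** *Let $0<\varepsilon\le1/2$ and $L=\log(1/\varepsilon)$.*

**(a)** *The copositive cone of order $m+1$ has an $\varepsilon$-approximation of size at most*

$$
(m+1)(m+2)\bigl(2+2\sqrt m\,\log(3\sqrt m/\varepsilon)\bigr)^m+2(m+1).
$$

*This is at most $L^{2m}$ when $L\ge Cm^2$, for an absolute constant $C$.*

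**(b)** *If $\phi$ is a basket call, a basket put, or the indicator of a polytope in $R^m_+$, there is an $\varepsilon$-formulation of size $O(L^m)$, with a constant depending on $m$ and $\phi$.*

**Proof:**

**(a)** Put $\delta=\varepsilon/(3\sqrt m)$. For each $a\in\{0,\dots,m\}$, consider the ellipsoids

$$
\Bigl\{x: x_a=1,\ \sum_{j\ne a}(x_j/c_j-1)^2\le1\Bigr\},
$$

where each $c_j$ is a power of $1+m^{-1/2}$. They lie in the orthant. At most $(2+2\sqrt m\log(1/\delta))^m$ of them cover $\{x: x_a=1,\ \delta\le x_j\le1\}$.

Let $\mathcal C_\varepsilon$ be the cone of forms that are nonnegative on all the selected ellipsoids. It contains the copositive cone. By the S-lemma [22], each ellipsoid contributes one matrix inequality of order $m+1$ and one nonnegative multiplier.

Let $F\in\mathcal C_\varepsilon$, and let $x\ge0$ have largest coordinate one. Raising the coordinates that are below $\delta$ to $\delta$ moves $x$ by at most $\delta\sqrt m$, into a selected ellipsoid. Therefore $F(x)\ge-\varepsilon\|F\|\,|x|^2$. The set $\{F+\varepsilon tI: F\in\mathcal C_\varepsilon,\ t\ge\|F\|\}$ is the required approximation.

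**(b)** In each case, feasibility in $(D)$ is equivalent to the copositivity of finitely many matrices that are affine in $F$.

For a call or put, these are $F$ and $F\mp\Phi$, where $\Phi(1,x)=w'x-\kappa$. For a polytope, they are $F$ and the matrices $T'(F-e_0e_0')T$, one for each simplex of a triangulation. Here the columns of $T$ are the vectors $(1,v)$ for the vertices $v$ of the simplex, repeated if necessary.

Require these matrices to lie in $\mathcal C_{\varepsilon/c}$. If the constant $c$ is large enough, then $F+\varepsilon(1+t)I$ is feasible for $(D)$ whenever $t\ge\|F\|$. The set of all such matrices satisfies (1). □

## 4 The Size of Semidefinite Formulations

**Theorem 2 (Lower bounds)** *Let $m\ge5$ and $L=\log(1/\varepsilon)$.*

**(a)** *There is an absolute constant $C$ such that, for $L\ge Cm^2$, every $\varepsilon$-approximation of the copositive cone of order $m+1$ has size at least $L^{m/150}$.*

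**(b)** *Let $\phi$ be the sum of a polynomial of degree at most two and a function on $R^m_+$ that is nonnegative, bounded, not identically zero, and of bounded support. For all sufficiently small $\varepsilon$, every $\varepsilon$-formulation for $\phi$ has size at least $L^{m/150}$.*

**(c)** *For fixed $m\ge15$ and $\varepsilon\to0$, both sizes are at least $L^{\lfloor m/15\rfloor/2-o(1)}$.*

We derive the theorem from the following estimate.

**Proposition 3** *There are absolute constants $C_0,C_1$ with the following property. Let $n\ge2$ and $k\ge1$ be integers, put $N=n^k$, and assume one of the following:*

*(i) $m\ge15k$ and $K=(m\rho N)^{C_0}$;*

*(ii) $m\ge5$, $k=1$ and $K=(m\rho\,2^{N^5})^{C_0}$.*

*If $\mathcal Y$ has size at most $R_0$ and has the $(\varepsilon,\rho)$-minorant property with $\varepsilon\le K^{-17n^2}$, then*

$$
R_0+1\ge\frac{N}{C_1\log(\rho N)} .
$$

Sections 4.1–4.4 prove the proposition. Fix a factorization of order $R$ from Proposition 2. We may assume $R\le N$.

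We write $a\lesssim b$ if $a\le(m\rho N)^{C}b$, where $C$ is absolute and independent of $C_0$. The constant $C_0$ is chosen last. Thus any fixed negative power of $K$ dominates these factors.

### 4.1 A Family of Copositive Forms.

Let $b=7$ in case (i), and $b=2$ in case (ii). Name $1+k+2kb$ of the $m+1$ coordinates

$$
\xi_0=x_0,\qquad \xi_1,\dots,\xi_k\in R,\qquad u^1,\dots,u^k,\ v^1,\dots,v^k\in R^b .
$$

Our forms do not depend on the remaining coordinates.

Given $z,\tilde z\in[1,2]^{b-1}$, to be chosen in Lemma 1, define linear functions on $R^b$ by

$$
\lambda(u)=u_1-z'(u_2,\dots,u_b),\qquad \mu(v)=v_1-\tilde z'(v_2,\dots,v_b).
$$

Put $\lambda_l=\lambda(u^l)$, $\mu_l=\mu(v^l)$, $s=\xi_0+\sum_{l=1}^k\xi_l$ and $t=\xi_0-\sum_{l=1}^k\xi_l$. The following form is a relative of the Horn form [12]:

$$
H=\Bigl(s+\sum_l\mu_l\Bigr)^2+\lambda_1^2+2\lambda_1t+\sum_l\Bigl(8|u^l|_1|v^l|_1+K(\lambda_1-\lambda_l)^2+\frac{\mu_l^2}{K}\Bigr). \tag{2}
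$$

It is copositive. On the orthant $|t|\le s$, so the first three terms add up to at least

$$
\Bigl(s+\sum_l\mu_l-|\lambda_1|\Bigr)^2-2\sum_l|\lambda_1||\mu_l| .
$$

Since $|\lambda_l|\le2|u^l|_1$ and $|\mu_l|\le2|v^l|_1$, we also have

$$
2|\lambda_1||\mu_l|\le2|\lambda_l||\mu_l|+2|\lambda_1-\lambda_l||\mu_l|\le8|u^l|_1|v^l|_1+K(\lambda_1-\lambda_l)^2+\mu_l^2/K .
$$

**Scalings.** The indices $i,j,p,r$ range over $\{1,\dots,n\}^k$. We write $\prec$ for the strict lexicographic order and $\le$ for the coordinatewise order.

Put $W=K^{2n}$. Let $D_{jp}$ be the diagonal matrix that, for $l=1,\dots,k$, multiplies $\xi_l$ by $K^{2p_l}$, $u^l$ by $W^{3j_l}$, and $v^l$ by $W^{3(n+1-j_l)}$. It fixes the other coordinates. Define

$$
H_{ir}(x)=H(D_{ir}^{-1}x).
$$

For $x\in X_K$, every named coordinate of $D_{ir}^{-1}x$ other than $\xi_0$ is at most $1/K$. Hence $1/2\le H_{ir}\le2$ on $X_K\supseteq X_\rho$. Also $1+\|H_{ir}\|\le K^2$. The minorant property therefore gives $Y_{ir}\in\mathcal Y$ with

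$$
0\le Y_{ir}(x)\le H_{ir}(x)+\frac1K\quad\text{for } x\ge0,\ |x|\le K^{8n^2},\qquad\quad\max_{X_\rho}Y_{ir}\ge\frac1\rho. \tag{3}
$$

Every point at which we use (3) has norm at most $K^{8n^2}$.

**Test points.** Let $\Omega=[1,2]^6$ in case (i), and $\Omega=\{1\}$ in case (ii). Put $U=[0,25]\times\Omega\subset R^b$. For $u,v\in U$, let $x(u,v)$ be the point with

$$
\xi_0=1,\qquad \xi_l=1/K,\qquad u^l=Wu,\qquad v^l=W^{-2}v\qquad(l=1,\dots,k),
$$

and all other coordinates zero. Put $x_{jp}(u,v)=D_{jp}\,x(u,v)$. These points do not depend on $z$ or $\tilde z$.

The number $H_{ir}(x_{jp}(u,v))$ is the value of $H$ at

$$
\xi_0=1,\quad \xi_l=K^{2(p_l-r_l)-1},\quad u^l=W^{1+3(j_l-i_l)}u,\quad v^l=W^{-2+3(i_l-j_l)}v. \tag{4}
$$

At this point $|u^l|_1|v^l|_1=|u|_1|v|_1/W$, whatever $i$ and $j$ are.

Let $s_{rp}$ and $t_{rp}$ be the values of $s$ and $t$ at (4). Put $\sigma_{rp}=1$ if $p\le r$, and $\sigma_{rp}=-1$ otherwise. In the first case all of $\xi_1,\dots,\xi_k$ are at most $1/K$. In the second case one of them is at least $K$. Thus

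$$
1\le s_{rp}\le W/K^2,\qquad\qquad|t_{rp}-\sigma_{rp}s_{rp}|\le2k\,s_{rp}/K. \tag{5}
$$

Finally, let $\omega,\tilde\omega$ be independent and uniform on $\Omega$. For $|\tau|\le1$, define random points of $U$ by

$$
u(\tau)=(\tau+z'\omega,\ \omega),\qquad v(\tau)=(\tau+\tilde z'\tilde\omega,\ \tilde\omega).
$$

Then $\lambda(u(\tau))=\mu(v(\tau))=\tau$. From now on, $E$ denotes expectation over $\omega$ and $\tilde\omega$.

### 4.2 Differentiating the Factorization.

The next lemma provides a square root of the averaged matrix $B$, together with two matrices that act as its derivatives. It is essential that the same square root serves both directions.

**Lemma 1** *One can choose $z,\tilde z$ and $R\times R$ matrices $\beta_{jp},\beta^u_{jp},\beta^v_{jp}$, for all $j,p$, so that the following holds. For $Y\in\mathcal Y$, put $\alpha=A_Y^{1/2}$ and $y(u,v)=Y(x_{jp}(u,v))$. Then*

$$
|\alpha\beta_{jp}|^2=E\,y(u(0),v(0)),
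$$

*and for $|\tau|\le1$,*

$$
|\alpha(\beta_{jp}+\tau\beta^u_{jp})|^2\le E\,y(u(\tau),v(0))+\tau^2\Bigl(K^3|\alpha\beta_{jp}|^2+K^{-1/2}\sup_{u\in U}E\,y(u,v(0))\Bigr), \tag{6}
$$

$$
|\alpha(\beta_{jp}+\tau\beta^v_{jp})|^2\le E\,y(u(0),v(\tau))+\tau^2\Bigl(K^3|\alpha\beta_{jp}|^2+K^{-1/2}\sup_{v\in U}E\,y(u(0),v)\Bigr). \tag{7}
$$

**Proof:** Draw $z$ and $\tilde z$ independently and uniformly.

*Step 1: Smoothness.* Fix $j,p$ and $\tilde z$. Let $G(u)=E\,B(x_{jp}(u,v(0)))$ for $u\in U$. Let $\Psi$ be the linear span of the entries of $G$, so that $\dim\Psi\le N^2$. For $\psi\in\Psi$, put $\psi_z(\tau)=E\,\psi(u(\tau))$.

We claim that the following holds with probability at least $1-1/(4N^2)$ over $z$. For every $\psi\in\Psi$, the function $\psi_z$ agrees almost everywhere on $J=[-1/K,1/K]$ with a function that has three square integrable derivatives, and

$$
\|\psi_z^{(3)}\|_{L^2(J)}\le K^{1/4}R^{-1}\sup_U|\psi|. \tag{8}
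$$

In case (i), we use the smoothing property of the Radon transform [19]. Extend $\psi$ by zero to $R^7$. The Fourier transform of $\psi_z$ at $\zeta$ is $\hat\psi(\zeta,-\zeta z)$. The map $z\mapsto-\zeta z$ has Jacobian $\zeta^6$, so Plancherel's theorem gives

$$
\int_{[1,2]^6}\|\psi_z^{(3)}\|_{L^2(R)}^2\,dz=\frac1{2\pi}\iint\zeta^6|\hat\psi(\zeta,-\zeta z)|^2\,dz\,d\zeta\le(2\pi)^6\|\psi\|_{L^2(U)}^2 .
$$

Sum over an orthonormal basis of $\Psi$ and apply Markov's inequality. With the stated probability, $\|\psi_z^{(3)}\|_{L^2}\lesssim\|\psi\|_{L^2(U)}\le5\sup|\psi|$ for all $\psi\in\Psi$. This gives (8).

In case (ii), $\psi$ is a function on $[0,25]$, and $\psi_z(\tau)=\psi(z+\tau)$. We use a monotonicity argument in the manner of Yomdin [25]. By Proposition 2, the graph of $\psi$ is defined by a formula with two blocks of at most $N^2$ quantified variables. The first block is the matrix $B$, and the second expresses that its norm is least. Semidefiniteness is expressed by the signs of the coefficients of the characteristic polynomial.

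By Result 2, the graph has a quantifier-free description in which the number and degrees of the polynomials are $2^{O(N^5)}$. The existence, continuity and signs of the first four derivatives are definable from the graph with a bounded number of further variables. By Result 2 again, $2^{O(N^5)}$ points cut $[0,25]$ into open intervals on which $\psi$ is $C^4$ and its first three derivatives are monotone.

If $|\psi|\le1$, monotonicity gives $|\psi^{(1)}|\le2/\delta$ at distance more than $\delta$ from the cut points. Repeating this gives $|\psi^{(3)}|\le(2/\delta)^3$ at distance more than $3\delta$.

Apply this to an Auerbach basis of $\Psi$. Its elements have supremum norm one, and the coefficients of any $\psi\in\Psi$ are at most $\sup|\psi|$ in absolute value. For a suitable $\delta=2^{-O(N^5)}$, with the stated probability $z$ is at distance more than $4\delta$ from all cut points. This gives (8), even with the supremum norm on its left side, once $C_0$ is large.

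*Step 2: Choice of $z$ and $\tilde z$.* The claim also holds with the roles of $u$ and $v$ exchanged. The events used are jointly measurable in $(z,\tilde z)$. In case (i), take the Gram–Schmidt basis. In case (ii), the supremum norm version of (8) is a semialgebraic condition. Hence all $2N^2$ conclusions hold together with probability at least $1/2$.

The bounded semialgebraic map $(u,v)\mapsto B(x_{jp}(u,v))$ is continuous almost everywhere on $U\times U$. When $z,\tilde z$ are random, $(u(0),v(0))$ has a density on $U\times U$. By Fubini's theorem and dominated convergence, for almost all $(z,\tilde z)$ the map

$$
(\tau,\tilde\tau)\mapsto E\,B(x_{jp}(u(\tau),v(\tilde\tau)))
$$

is continuous at $(0,0)$. Fix $z,\tilde z$ with all these properties. Let $M_0$ be the value of this map at $(0,0)$, and put $\beta_{jp}=M_0^{1/2}$.

*Step 3: The square root.* We prove (6); the proof of (7) is symmetric. Let $M(\tau)=E\,G(u(\tau))$. By Step 2, the second order Taylor polynomial at zero of its smooth representative has the form $M_0+\tau M_1+\tau^2M_2$. The function $\langle A_Y,M(\tau)\rangle=E\,y(u(\tau),v(0))$ is a quadratic polynomial in $\tau$. Therefore

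$$
\langle A_Y,\,M_0+\tau M_1+\tau^2M_2\rangle=E\,y(u(\tau),v(0)). \tag{9}
$$

Let $\bar G$ maximize the determinant over the closed convex hull of $G(U)$, the determinant being taken on the sum of the ranges of these matrices. First order optimality gives $\operatorname{tr}(\bar G^{-1}G(u))\le R$, so $G(u)\preceq R\bar G$ for all $u\in U$. Also

$$
\langle A_Y,\bar G\rangle\le\sup_{u\in U}E\,y(u,v(0)). \tag{10}
$$

For a vector $a$, apply (8) to $\psi=a'Ga\ge0$. The Taylor remainder of $\psi_z$ is at most $K^{1/4}|\tau|^{5/2}\,a'\bar Ga$. Hence

$$
M_0+\tau M_1+\tau^2(M_2+K^{-1/2}\bar G)\succeq0\qquad\text{for }|\tau|\le\tau_0:=K^{-3/2}.
$$

If a scalar quadratic $c_0+c_1\tau+c_2\tau^2$ is nonnegative on $[-\tau_0,\tau_0]$, then $|c_1|\le(c_2+c_0\tau_0^{-2})\tau_0$. Adding $c_0\tau_0^{-2}\tau^2$ therefore makes it nonnegative on the whole line. It follows that

$$
P(\tau)=M_0+\tau M_1+\tau^2\bigl(M_2+K^{-1/2}\bar G+K^3M_0\bigr)\succeq0\qquad\forall\,\tau\in R .
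$$

By Result 1, $P(\tau)=(G_0+\tau G_1)(G_0+\tau G_1)'$. Adding zero columns if necessary, the polar decomposition gives $G_0=\beta_{jp}O$ with $OO'=I$. Put $\beta^u_{jp}=G_1O'$. Since $O'O\preceq I$,

$$
(\beta_{jp}+\tau\beta^u_{jp})(\beta_{jp}+\tau\beta^u_{jp})'\preceq P(\tau).
$$

Take the inner product with $A_Y$ and use (9) and (10). This gives (6). □

### 4.3 Approximate Linear Dependence.

In a long bounded sequence of matrices, most terms are close to combinations of their predecessors with bounded coefficients. The proof is the determinant doubling argument familiar from online regression [1].

**Lemma 2** *Let $\mathcal A$ be a collection of at most $N^2$ matrices, and let $Z_1,\dots,Z_T$ be a sequence of $T\le N$ matrices, all of order $R$. Suppose that $|\alpha Z_j|\le5$ for all $\alpha\in\mathcal A$ and all $j$. Let $\theta>0$. Then for all but at most*

$$
\Delta=R\log_2(1+25RN^3/\theta^2)
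$$

*indices $i$, there are matrices $\Gamma_j$, $j<i$, with $\|\Gamma_j\|\le1$ and*

$$
\Bigl|\alpha\Bigl(Z_i-\sum_{j<i}Z_j\Gamma_j\Bigr)\Bigr|\le\theta\qquad\forall\,\alpha\in\mathcal A .
$$

**Proof:** Put $\bar A=\sum_{\alpha\in\mathcal A}\alpha'\alpha$ and $V_j=\bar A^{1/2}Z_j$, so that $|V_j|^2\le25N^2$. Let

$$
P_i=\frac{\theta^2}{R}I+\sum_{j<i}V_jV_j' .
$$

The determinants are nondecreasing, and $\det P_{T+1}\le2^\Delta\det P_1$. If $V_iV_i'\not\preceq P_i$, then $\det P_{i+1}\ge2\det P_i$. So this happens for at most $\Delta$ indices.

For any other $i$, let $V=[\theta R^{-1/2}I,\,V_1,\dots,V_{i-1}]$ and $\Gamma=V'P_i^{-1}V_i$. Then $V\Gamma=V_i$ and $\Gamma'\Gamma=V_i'P_i^{-1}V_i\preceq I$. Split $\Gamma$ into square blocks $\Gamma_0,\dots,\Gamma_{i-1}$. We obtain

$$
\Bigl|\bar A^{1/2}\Bigl(Z_i-\sum_{1\le j<i}Z_j\Gamma_j\Bigr)\Bigr|=\theta R^{-1/2}|\Gamma_0|\le\theta .
$$

Since $\alpha'\alpha\preceq\bar A$ for every $\alpha\in\mathcal A$, the lemma follows. □

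### 4.4 Proof of Proposition 3.

Fix $z,\tilde z$ as in Lemma 1, and then the forms $Y_{ir}$ of (3). Put $\alpha_{ir}=A_{Y_{ir}}^{1/2}$. We establish four estimates and then apply Lemma 2 twice.

*Boundedness.* If $\lambda(u)=\mu(v)=0$, the value of $H$ at (4) is $s_{rp}^2+8k|u|_1|v|_1/W$. By (3),

$$
|\alpha_{ir}\beta_{jp}|\le2s_{rp}\qquad\text{for all } i,j,r,p. \tag{11}
$$

*Nonvanishing.* Let $x$ be either a maximizer of $Y_{ir}$ on $X_\rho$, or a point $x_{ir}(u,v)$ with $\lambda(u)=\mu(v)=0$. Consider the segment $e_0+a(x-e_0)$, $0\le a\le\sqrt K$.

In the first case the segment lies in $X_K$. In the second case $H_{ir}$ equals $(1+ak/K)^2+8ka^2|u|_1|v|_1/W$ on it. In both cases $0\le Y_{ir}\le3$ on the segment. Since $Y_{ir}$ is quadratic in $a$, it follows that $|Y_{ir}(x)-Y_{ir}(e_0)|\lesssim K^{-1/2}$.

Comparing the two cases gives $|\alpha_{ir}\beta_{ir}|^2\ge1/(2\rho)$. Since $s_{rr}^2\le2$,

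$$
|\alpha_{ir}\beta_{ir}|/s_{rr}\ge1/(2\rho). \tag{12}
$$

*Moving $u$.* Take $j=i$, $\mu(v)=0$ and $\lambda(u)=\tau$. All the $\lambda_l$ equal $W\tau$, and the value of $H$ at (4) is

$$
s_{rp}^2+W^2\tau^2+2W\tau\,t_{rp}+8k|u|_1|v|_1/W .
$$

This is $\lesssim W^2$ for all $u\in U$. At $\tau=-\sigma_{rp}s_{rp}/W$ it is $\lesssim s_{rp}^2/K$, by (5), and $|\tau|\le K^{-2}$. By (3) and (11), the right side of (6) is then $\lesssim s_{rp}^2K^{-1/2}$. Thus

$$
\Bigl|\frac{\alpha_{ir}\beta^u_{ip}}{W}-\sigma_{rp}\frac{\alpha_{ir}\beta_{ip}}{s_{rp}}\Bigr|\lesssim K^{-1/4}. \tag{13}
$$

*Moving $v$.* Take $j\prec i$, $\lambda(u)=0$ and $\mu(v)=\tau$. Put $h_{ij}=\sum_lW^{-2+3(i_l-j_l)}$. Some coordinate has $j_l<i_l$, so $h_{ij}\ge W$. The value of $H$ at (4) is at most

$$
(s_{rp}+h_{ij}\tau)^2+h_{ij}^2\tau^2/K+8k|u|_1|v|_1/W .
$$

This is $\lesssim h_{ij}^2$ for all $v\in U$. At $\tau=-s_{rp}/h_{ij}$ it is $\lesssim s_{rp}^2/K$, and again $|\tau|\le K^{-2}$. By (7),

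$$
\Bigl|\frac{\alpha_{ir}\beta^v_{jp}}{h_{ij}}-\frac{\alpha_{ir}\beta_{jp}}{s_{rp}}\Bigr|\lesssim K^{-1/4}\qquad(j\prec i). \tag{14}
$$

The sign $\sigma_{rp}$ appears in (13) and is absent from (14). The rest of the proof exploits this difference.

*First application of Lemma 2.* Let $\theta=1/(10\rho N)$, and suppose for a contradiction that $N>2\Delta$.

Fix $p$. Apply Lemma 2 to the sequence $(\beta_{jp})_j$, in lexicographic order, and to the collection of all $\alpha_{ir}/s_{rp}$. Its hypothesis is (11). Hence, for all but at most $\Delta$ values of $i$, there are contractions $\Gamma_{jp}$, which may depend on $i$, such that

$$
\Bigl|\frac{\alpha_{ir}}{s_{rp}}\Bigl(\beta_{ip}-\sum_{j\prec i}\beta_{jp}\Gamma_{jp}\Bigr)\Bigr|\le\theta\qquad\text{for all } r. \tag{15}
$$

By averaging, there is one $i$ for which this holds on a set $\mathcal P$ of at least $N-\Delta>\Delta$ values of $p$. Fix this $i$, and define

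$$
Z_p=\frac{\beta^u_{ip}}{W}+\sum_{j\prec i}\frac{\beta^v_{jp}\Gamma_{jp}}{h_{ij}},\qquad p\in\mathcal P .
$$

The matrix $Z_p$ does not depend on $r$. Combining (13), (14) and (15), and taking $C_0$ large, we obtain

$$
\Bigl|\alpha_{ir}Z_p-(1+\sigma_{rp})\frac{\alpha_{ir}\beta_{ip}}{s_{rp}}\Bigr|\le2\theta .
$$

Together with (11) and (12), this gives a triangular system. For $r,p\in\mathcal P$,

$$
|\alpha_{ir}Z_p|\le5,\qquad|\alpha_{ir}Z_p|\le2\theta\ \text{ if } r\prec p,\qquad|\alpha_{ir}Z_r|\ge\frac1\rho-2\theta. \tag{16}
$$

*Second application of Lemma 2.* Apply the lemma to $(Z_p)_{p\in\mathcal P}$, in decreasing lexicographic order, and to the collection $\{\alpha_{ir}:r\in\mathcal P\}$. Since $\mathcal P$ has more than $\Delta$ elements, there are $r\in\mathcal P$ and contractions $\Gamma_p$ with

$$
\Bigl|\alpha_{ir}\Bigl(Z_r-\sum_{p\in\mathcal P,\ r\prec p}Z_p\Gamma_p\Bigr)\Bigr|\le\theta .
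$$

By (16), $1/\rho\le(2N+3)\theta\le1/(2\rho)$, a contradiction.

We conclude that $N\le2\Delta\le2R\log_2(1+2500\rho^2N^6)$. This proves Proposition 3. □

### 4.5 Proof of Theorem 2, and Applications.

Suppose that $\mathcal Y$ has size at most $R_0$ and has the $(\varepsilon,\rho)$-minorant property. Assume $L\ge C\rho m^2$, where $C$ is a large absolute constant. We show that

$$
R_0+1\ge2L^{m/150}. \tag{17}
$$

If $m\ge15$, use case (i) with $k=\lfloor m/15\rfloor$ and $n=\lfloor L^{1/5}\rfloor$. Since $k\le\sqrt L$, we have $17n^2\log K\le34C_0L^{9/10}\log L\le L$. Proposition 3 gives

$$
R_0+1\ge\frac{2^{-k}L^{k/5}}{2C_1k\log L}\ge2L^{29k/150}.
$$

This implies (17), because $m\le29k$.

If $5\le m\le14$, use case (ii) with $n=\lfloor L^{1/8}\rfloor$. Then $17n^2\log K=O(L^{7/8})$, and

$$
R_0+1\ge\frac{n}{2C_1\log L}\ge2L^{14/150}.
$$

**(a)** Apply (17) with $\rho=2$.

**(b)** Subtracting a quadratic polynomial with matrix $\Phi$ from $\phi$ translates the formulation and multiplies $\varepsilon$ by at most $1+\|\Phi\|$. Now apply Proposition 1 and (17). These steps change $L$ by a constant, which the factor two in (17) absorbs for small $\varepsilon$.

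**(c)** Use case (i) with $k=\lfloor m/15\rfloor$ and $n=\lfloor\sqrt L/\log L\rfloor$. Then $n^2\log K=o(L)$, and $N/\log(\rho N)=L^{k/2-o(1)}$. □

**Applications in finance.** A basket put is nonnegative, bounded, and of bounded support in $R^m_+$. A basket call differs from it by an affine function. Theorems 1 and 2 therefore answer **(F)**: for every basket of $m\ge5$ assets and all small $\varepsilon$, the smallest $\varepsilon$-formulation has size between $L^{m/150}$ and $O(L^m)$. Since the exponent is unbounded in $m$, the answer to **(PF)** is negative.

**Applications in probability.** Theorem 2(b) applies to the optimal upper bound on $P(X\in S)$ for every nonempty bounded set $S\subset R^m_+$, $m\ge5$. Examples are the shortfall event $w'X\le\kappa$ and the joint lower tail $X\le a$, with $a\ge0$. When $S$ is a polytope, Theorem 1 gives an upper bound of the same order, which answers **(P)** for these sets. Without the sign restriction on $X$, the optimal bound for a polytope is given by a single convex quadratic program [18, 23].

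## 5 Conclusions

We have measured the cost of the sign restriction in mean-covariance problems. For five or more nonnegative variables, $L$ digits of accuracy for a basket option or for the probability of a polytope require a semidefinite program of size $L^{\Theta(m)}$, once $L$ is large. The same holds for the copositive cone. Consequently, for fixed $m\ge5$, no sequence of semidefinite approximations of this cone, with sizes $R\to\infty$, can have error below $\exp(-R^{150/m})$.

The lower bounds concern one program that serves all data. They do not restrict methods that build a new program for each moment matrix, or that only handle moments in a prescribed bounded range.

Two questions remain. The first is the constant in the exponent, which for large $m$ lies between about $1/30$ and $1$. The second is the case of four assets. The copositive cone of order five has no exact semidefinite representation [5], but our construction needs six coordinates. We do not know whether a power of $\log(1/\varepsilon)$ is necessary there.

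## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems 24*, 2011.

[2] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[3] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205, 2001.

[4] D. Bertsimas and I. Popescu. On the relation between option and stock prices: A convex optimization approach. *Operations Research*, 50:358–374, 2002.

[5] M. Bodirsky, M. Kummer, and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312, 2022.

[6] M.-D. Choi, T.-Y. Lam, and B. Reznick. Real zeros of positive semidefinite forms I. *Mathematische Zeitschrift*, 171:1–26, 1980.

[7] R. W. Cottle, G. J. Habetler, and C. E. Lemke. On classes of copositive matrices. *Linear Algebra and its Applications*, 3:295–310, 1970.

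[8] E. de Klerk and D. V. Pasechnik. Approximation of the stability number of a graph via copositive programming. *SIAM Journal on Optimization*, 12:875–892, 2002.

[9] Z. Deng, S.-C. Fang, Q. Jin, and W. Xing. Detecting copositivity of a symmetric matrix by an adaptive ellipsoid-based approximation scheme. *European Journal of Operational Research*, 229:21–28, 2013.

[10] P. H. Diananda. On non-negative forms in real variables some or all of which are non-negative. *Proc. Cambridge Philos. Soc.*, 58:17–25, 1962.

[11] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38:248–264, 2013.

[12] M. Hall and M. Newman. Copositive and completely positive quadratic forms. *Proc. Cambridge Philos. Soc.*, 59:329–339, 1963.

[13] D. Henrion, F. Kirschner, E. de Klerk, M. Korda, J.-B. Lasserre, and V. Magron. Revisiting semidefinite programming approaches to options pricing: Complexity and computational perspectives. arXiv:2111.07701, 2021.

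[14] K. Isii. On sharpness of Tchebycheff-type inequalities. *Ann. Inst. Stat. Math.*, 14:185–197, 1963.

[15] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[16] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proc. 47th ACM Symposium on Theory of Computing*, 2015.

[17] A. Lo. Semiparametric upper bounds for option prices and expected payoffs. *Journal of Financial Economics*, 19:373–388, 1987.

[18] A. Marshall and I. Olkin. Multivariate Chebyshev inequalities. *Ann. Math. Stat.*, 31:1001–1014, 1960.

[19] F. Natterer. *The Mathematics of Computerized Tomography*. Teubner and Wiley, 1986.

[20] OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.

[21] P. A. Parrilo. *Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization*. PhD thesis, California Institute of Technology, 2000.

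[22] I. Pólik and T. Terlaky. A survey of the S-lemma. *SIAM Review*, 49:371–418, 2007.

[23] I. Popescu and D. Bertsimas. Moment problems via semidefinite programming: Applications in probability and finance. Manuscript, January 2000.

[24] C. Scheiderer. Spectrahedral shadows. *SIAM Journal on Applied Algebra and Geometry*, 2:26–44, 2018.

[25] Y. Yomdin. Volume growth and entropy. *Israel Journal of Mathematics*, 57:285–300, 1987.

[26] L. F. Zuluaga and J. F. Peña. A conic programming approach to generalized Tchebycheff inequalities. *Mathematics of Operations Research*, 30:369–388, 2005.
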